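# DOUBLE PROJECTION ALGORITHMS OF OPTIMAL ORDER FOR SPLIT FEASIBILITY PROBLEMS WITH AN AFFINE TARGET SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed projection methods for the split feasibility problem $x\in C$, $Ax\in Q$ replace $Q$ by a halfspace at each query point $x$. We find their optimal worst-case rate when $Q$ is affine and each halfspace lies at distance at least $\cos\theta\cdot\operatorname{dist}(Ax,Q)$ from $Ax$, where $0<\theta<\pi/2$. A double projection algorithm, which knows $\theta$ and projects exactly onto $C$ intersected with a halfspace, has residual $O(K^{-(1-\theta/\pi)})$ after $K$ queries. In high dimension, no deterministic method that sees $A$ and $Q$ only through these halfspaces has a better order. Consequently, a nonsmooth convex function with known optimal value that is within a constant factor of an unknown ellipsoidal norm can be minimized polynomially faster than the subgradient rate $K^{-1/2}$, and we obtain the exact exponent. A second algorithm gives a polynomial gain for uniformly convex norms. For general convex $Q$ no such gain is possible.

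## 1. Introduction

The split feasibility problem (SFP) of Censor and Elfving [2] asks for a point

$$x\in C\quad\text{with}\quad Ax\in Q, \tag{1}$$

where $C\subset\mathbb R^N$ and $Q\subset\mathbb R^M$ are closed convex sets and $A$ is an $M\times N$ matrix. Byrne's CQ algorithm [1] needs the projection onto $Q$. Yang [19] replaced $Q$ by a halfspace built from a subgradient at $Ax^k$, and self-adaptive stepsizes for this relaxation were given in [14, 17]. Dang, Sun and Zhang [3] added a second projection, onto a region cut down by a further halfspace $H_k$. They reported that it speeds up convergence, but gave no rate.

This raises the question of how much a second projection can gain. Let $R$ be the distance from the initial point to the solution set. With exact projections, accelerated gradient methods reach $\operatorname{dist}(Ax,Q)=O(\|A\|R/K)$ in $K$ steps. With halfspaces, the usual Fejér argument gives only $O(\|A\|R/\sqrt K)$, even when each halfspace has a fixed fraction of the ideal depth. This is the rate of Polyak's subgradient method [16], which is optimal for general nonsmooth convex problems [15].

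Known ways of improving this rate need more structure. Acceleration with inexact oracles requires errors that shrink with the target accuracy [4] or with the condition number [7, 18]. Conjugate gradients with a variable preconditioner can be as slow as steepest descent [11]. Recent black-box methods exploit a small number of smooth pieces [13, 20], or subgradients lying near a subspace of low dimension [6]. None of these results applies to halfspaces whose normals may be wrong by a fixed angle in arbitrarily many directions.

We show that a second projection gives a polynomial gain in this situation when $Q$ is affine. This case includes all convexly constrained linear equations. Suppose each halfspace has at least $\cos\theta$ times the ideal depth, and put

$$\gamma=1-\frac{\theta}{\pi}\in\Big(\frac12,1\Big).$$

The main results are as follows.

1. Algorithm 3.1 reaches $\operatorname{dist}(Ax,Q)=O(\|A\|R\,K^{-\gamma})$ after $K$ queries, with a constant depending only on $\theta$ (Theorem 3.4). Each iteration projects onto one halfspace and then onto a set $C\cap H_k$. Under an error bound with known condition number $\kappa$, it needs $O(\kappa^{1/\gamma}\log(1/\varepsilon))$ queries, in place of the classical $O(\kappa^2\log(1/\varepsilon))$.

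2. In dimension $3K+1$, both bounds are optimal up to constants among deterministic methods that see $A$ and $Q$ only through the halfspaces (Theorem 5.2).

3. If $f$ is convex and $D^{-1}\|A(x-z)\|\le f(x)\le\|A(x-z)\|$, with $A$ and $z$ unknown and $D>1$, the optimal dimension-free rate of deterministic subgradient methods is
$$K^{-\frac12-\frac1\pi\arcsin\frac1D}.$$
No smoothness is assumed. For $D=2$ the rate is $K^{-2/3}$.

4. Strongly convex quadratic minimization with exact function values can be accelerated under gradient errors of any fixed relative size below one (Corollary 3.7).

5. For $Q=\{b\}$, a polynomial gain persists when depth is measured in a uniformly convex norm (Theorem 4.1). For general convex $Q$ there is no gain for any $\theta>0$ (Proposition 5.3).

To our knowledge these rates are new. The form of the second projection is taken from [3]. What differs is $H_k$: we average past iterates with the weights of a fractional integral of order $\gamma-\frac12$, cut at these averages, and combine the cuts with the same weights. Checking a quadratic inequality in the frequency domain is an idea from robust control; see [12]. The lower bound combines the chain construction of [15] with the Helson–Szegő estimate [9] for the angle between past and future. Section 4 adapts the dyadic argument behind the Gurarii–James estimates for bases [8, 10].

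## 2. Preliminaries

Let $\Gamma$ be the solution set of (1), and let $P_D$ be the projection onto a closed convex set $D$. Fix $\theta\in(0,\pi/2)$ and write

$$c=\cos\theta,\qquad t=\sin\theta,\qquad a=\gamma-\tfrac12 .$$

Then $0<a<\frac12$ and $\cos(a\pi)=t$. We assume the following.

**(H1)** $C$ is closed and convex, $Q$ is an affine subspace, $A\ne0$, and $\Gamma\neq\emptyset$.

**(H2)** A query at $x\in C$ returns a number $s(x)$ and a vector $g(x)=A^T\eta(x)$, where

$$\|\eta(x)\|\le1,\qquad s(x)\ge c\operatorname{dist}(Ax,Q),\qquad Q\subset\{y: s(x)+\langle\eta(x),y-Ax\rangle\le0\}.$$

The answers need not be continuous or monotone in $x$. The algorithms use $s$ and $g$, and have no other access to $A$ or $Q$.

For example, let $Q=\{y:q(y)\le0\}$ as in [3, 19], where $q$ is convex and $1$-Lipschitz and $q(y)\ge c\operatorname{dist}(y,Q)$. Then (H2) holds with $s(x)=q(Ax)$ and $\eta(x)\in\partial q(Ax)$.

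Define

$$e(x)=Ax-P_Q(Ax),\qquad \ell_x(v)=s(x)+\langle g(x),v-x\rangle,\qquad G(x)=\{v:\ell_x(v)\le0\}.$$

Since $Q$ is affine, the residual $e$ is an affine map.

**Lemma 2.1.** *If $D$ is closed and convex and $z\in D$, then $\|P_Dx-z\|^2\le\|x-z\|^2-\|x-P_Dx\|^2$.*

This is the standard projection inequality.

**Lemma 2.2.** *Let $x\in C$, $v\in\mathbb R^N$ and $z\in\Gamma$. Then*

1. $\ell_x(v)=s(x)+\langle\eta(x),e(v)-e(x)\rangle$;
2. $c\|e(x)\|\le s(x)\le\langle\eta(x),e(x)\rangle$, *and* $z\in G(x)$;
3. $\|P_{G(x)}x-z\|^2\le\|x-z\|^2-s(x)^2/\|A\|^2$.

*Proof.* The functional $\langle\eta(x),\cdot\rangle$ is bounded above on the affine set $Q$, so it is constant there. This gives part 1. Applying the inclusion in (H2) to $P_Q(Ax)$ and to $Az$ gives part 2. If $s(x)>0$, the distance from $x$ to $G(x)$ is $s(x)/\|g(x)\|\ge s(x)/\|A\|$. Part 3 now follows from Lemma 2.1. □

**Lemma 2.3.** *Let $z\in C$, and let $f:\mathbb R^N\to\mathbb R$ be convex with*

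$$c\|A(x-z)\|\le f(x)\le\|A(x-z)\|\quad\text{for all }x. \tag{2}$$

*Then (H2) holds with $Q=\{Az\}$, $s(x)=f(x)$ and any $g(x)\in\partial f(x)$.*

*Proof.* For $\lambda>0$ and any $h$, we have $\langle g(x),h\rangle\le(f(x+\lambda h)-f(x))/\lambda$. Letting $\lambda\to\infty$ gives $\langle g(x),h\rangle\le\|Ah\|$. By the Hahn–Banach theorem, $g(x)=A^T\eta$ with $\|\eta\|\le1$. The inclusion in (H2) is the subgradient inequality at $z$, because $f(z)=0$. □

For an integer $m\ge2$, put $\rho=1-1/m$ and

$$\chi(\zeta)=\frac{1-\rho}{1-\rho\zeta},\qquad \varphi(\zeta)=\chi(\zeta)^a=\sum_{i\ge0}w_i\zeta^i. \tag{3}$$

Thus $w_0=m^{-a}$ and $w_{i+1}=\rho\,\frac{i+a}{i+1}\,w_i$. These weights are positive, and

$$\sum_i w_i=1,\qquad \sum_i iw_i=\varphi'(1)\le \frac m2 . \tag{4}$$

The next lemma explains the choice of $a$.

**Lemma 2.4.** *For $|\zeta|=1$,*

$$\operatorname{Re}\big(\zeta\varphi(\zeta)^2\big)-t|\varphi(\zeta)|^2\ \ge\ \frac{1-t}{2}|\chi(\zeta)|^2-4m^{-2a}.$$

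*Proof.* Since $|1-\zeta|\le|1-\rho\zeta|+(1-\rho)\le2|1-\rho\zeta|$, we have

$$|\zeta\varphi^2-\varphi^2|\le2m^{-2a}|1-\rho\zeta|^{1-2a}\le4m^{-2a}.$$

Let $\psi=|\arg(1-\rho\zeta)|\in[0,\pi/2)$. Then

$$\operatorname{Re}\varphi^2-t|\varphi|^2=|\chi|^{2a}(\cos2a\psi-t).$$

The function $\psi\mapsto\cos2a\psi-t$ is concave on $[0,\pi/2]$, with endpoint values $1-t$ and $0$. Hence

$$\cos2a\psi-t\ge(1-t)\Big(1-\frac{2\psi}{\pi}\Big)\ge\frac{1-t}{2}\cos\psi .$$

Finally, $\cos\psi=\operatorname{Re}(1-\rho\zeta)/|1-\rho\zeta|\ge|\chi|$, and $|\chi|^{2a}\ge|\chi|$ because $|\chi|\le1$. □

Below, $\int$ denotes the mean over the unit circle.

## 3. A double projection algorithm and its convergence rate

Set

$$J_0=\Big\lceil\frac1{1-t}\Big\rceil,\qquad T_0=\Big\lceil\frac{144J_0}{t(1-t)}\Big\rceil .$$

**Algorithm 3.1**

*Step 0.* Take $\bar x^0\in C$. Set $v^0=\bar x^0$ and $p=1$.

*Step 1.* Set $m=2^p$, $J=J_0m$ and $T=T_0m$, and take the weights $w_i$ from (3). Put $v^j=\bar x^{p-1}$ for $-J\le j<0$.

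*Step 2.* For $k=0,\dots,T-1$, form

$$W_k=\sum_{i=0}^{k+J}w_i,\qquad x^k=\frac1{W_k}\sum_{i=0}^{k+J}w_iv^{k-i}.$$

Query at $x^k$ and at $v^k$. With $\sigma_k=W_ks(x^k)$, construct

$$H_k=\Big\{v:\ \sum_{j=0}^kw_{k-j}\,\sigma_j\,\ell_{x^j}(v)\le0\Big\},$$

and compute

$$y^k=P_{G(v^k)}(v^k),\qquad v^{k+1}=P_{C\cap H_k}(y^k).$$

*Step 3.* Output $\bar x^p=\frac1{J+T+1}\sum_{j=-J}^{T}v^j$. Replace $v^0$ by $v^T$ and $p$ by $p+1$, and go to Step 1.

By Lemma 2.2, $\Gamma\subset C\cap H_k$, so the projections exist. All queries and outputs lie in $C$.

Let $R=\operatorname{dist}(\bar x^0,\Gamma)$. The next three lemmas concern one stage $p$. Write $\bar r=e(\bar x^{p-1})$. Put $r_j=e(v^j)$ for $-J\le j\le T$, and $r_j=0$ for all other integers $j$. For $k\in\mathbb Z$, define the past and future averages

$$S_k=\sum_{i\ge0}w_ir_{k-i},\qquad F_k=\sum_{i\ge0}w_ir_{k+1+i}.$$

Because $e$ is affine,

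$$S_k=W_k\,e(x^k)\qquad(0\le k<T). \tag{5}$$

**Lemma 3.1.** $\displaystyle\sum_{j\in\mathbb Z}\|r_j\|^2\le J\|\bar r\|^2+\|A\|^2R^2/c^2$.

*Proof.* For $z\in\Gamma$ and $0\le k<T$, Lemmas 2.1 and 2.2 give

$$\|v^{k+1}-z\|^2\le\|v^k-z\|^2-\frac{c^2}{\|A\|^2}\|r_k\|^2. \tag{6}$$

Take $z=P_\Gamma\bar x^0$. Since (6) also held in all earlier stages, $\|v^0-z\|\le R$. Summing (6), and using $\|r_T\|\le\|A\|\,\|v^T-z\|$, we get $\sum_{j=0}^T\|r_j\|^2\le\|A\|^2R^2/c^2$. The negative indices contribute $J\|\bar r\|^2$. □

The second projection keeps the future averages away from the past averages.

**Lemma 3.2.** $\displaystyle\sum_{k=0}^{T-1}\|S_k-tF_k\|^2\ge c^2\sum_{k=0}^{T-1}\|S_k\|^2$.

*Proof.* Write $\eta_j=\eta(x^j)$ and $\beta_j=\langle\eta_j,e(x^j)\rangle-s(x^j)$. By Lemma 2.2, $\beta_j\ge0$ and

$$\ell_{x^j}(v)=\langle\eta_j,e(v)\rangle-\beta_j.$$

Sum the inequalities $v^{k+1}\in H_k$ over $0\le k<T$ and exchange the order of summation. This gives

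$$\sum_{j=0}^{T-1}\sigma_j\langle\eta_j,F_j\rangle\le\sum_{j=0}^{T-1}\sigma_j\beta_j\sum_{i=0}^{T-1-j}w_i\le\sum_{j=0}^{T-1}\sigma_j\beta_j .$$

By (5), $\langle\eta_j,S_j\rangle=\sigma_j+W_j\beta_j$. By (4) and Markov's inequality, $W_j\ge1-m/(2J)\ge t$. Therefore, with all sums over $0\le j<T$,

$$\sum_j\sigma_j\langle\eta_j,S_j-tF_j\rangle\ge\sum_j\sigma_j^2+\sum_j\sigma_j\beta_j(W_j-t)\ge\sum_j\sigma_j^2 .$$

Since $\|\eta_j\|\le1$, the Cauchy–Schwarz inequality yields $\sum_j\|S_j-tF_j\|^2\ge\sum_j\sigma_j^2$. Finally, $\sigma_j\ge c\|S_j\|$ by (5) and (H2). □

**Lemma 3.3.** $\displaystyle\|e(\bar x^p)\|^2\le\frac18\|\bar r\|^2+\frac1{18}\|A\|^2R^2m^{-2\gamma}$.

*Proof.* We proceed in three steps.

*Step 1. Extension to all indices.* Let $\Delta_k=\|S_k-tF_k\|^2-c^2\|S_k\|^2$. If $k<-J$ then $S_k=0$, and if $k\ge T$ then $F_k=0$. In both cases $\Delta_k\ge0$. If $-J\le k<0$, then $\|S_k\|\le\|\bar r\|$, so $\Delta_k\ge-\|\bar r\|^2$. Together with Lemma 3.2, this gives

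$$\sum_{k\in\mathbb Z}\Delta_k\ge-J\|\bar r\|^2. \tag{7}$$

*Step 2. A bound on the low frequencies.* Let $\hat r(\zeta)=\sum_jr_j\zeta^j$. On the unit circle, the transforms of $(S_k)$ and $(F_k)$ are $\varphi\hat r$ and $\overline{\zeta\varphi}\,\hat r$. By Parseval's identity,

$$\sum_k\|S_k\|^2=\sum_k\|F_k\|^2=\int|\varphi|^2\|\hat r\|^2,\qquad \sum_k\langle S_k,F_k\rangle=\int\operatorname{Re}(\zeta\varphi^2)\|\hat r\|^2 .$$

Since $1-c^2=t^2$, inequality (7) becomes

$$\int\big(\operatorname{Re}(\zeta\varphi^2)-t|\varphi|^2\big)\|\hat r\|^2\le\frac{J\|\bar r\|^2}{2t}.$$

Let $E_k=(1-\rho)\sum_{i\ge0}\rho^ir_{k-i}$, whose transform is $\chi\hat r$. Lemmas 2.4 and 3.1 give

$$\frac{1-t}2\sum_k\|E_k\|^2\le\frac{J\|\bar r\|^2}{2t}+4m^{-2a}\sum_j\|r_j\|^2\le\frac{9J\|\bar r\|^2}{2t}+\frac{4\|A\|^2R^2}{c^2m^{2a}}. \tag{8}$$

*Step 3. The output.* We have $E_k=0$ for $k<-J$, and $E_k=\rho^{k-T}E_T$ for $k\ge T$. Hence

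$$\sum_jr_j=\sum_kE_k=\sum_{k=-J}^{T-1}E_k+mE_T,\qquad \sum_{k\ge T}\|E_k\|^2\ge\frac m2\|E_T\|^2 .$$

By the Cauchy–Schwarz inequality, $\|\sum_jr_j\|^2\le(J+T+2m)\sum_k\|E_k\|^2$. Now $e(\bar x^p)=\sum_jr_j/(J+T+1)$ and $2m\le T$. Using (8), we obtain

$$\|e(\bar x^p)\|^2\le\frac2T\sum_k\|E_k\|^2\le\frac{18J_0}{t(1-t)T_0}\|\bar r\|^2+\frac{16}{(1-t)c^2T_0}\,\frac{\|A\|^2R^2}{m^{1+2a}} .$$

The first coefficient is at most $1/8$. Since $T_0\ge144/(t(1-t)^2)$ and $c^2=(1-t)(1+t)$, the second is at most $t/(9(1+t))\le1/18$. Finally, $1+2a=2\gamma$. □

**Theorem 3.4.** *Assume (H1) and (H2). The outputs of Algorithm 3.1 converge to a solution of the SFP. For every $K\ge1$, the last output $\bar x$ available after $K$ queries, counting $\bar x^0$ as an output, lies in $C$ and satisfies*

$$\operatorname{dist}(A\bar x,Q)\le\|A\|\,R\,\Big(\frac{8T_0}{K}\Big)^{1-\theta/\pi}. \tag{9}$$

*Proof.* We claim that $\|e(\bar x^p)\|\le\|A\|R\,2^{-\gamma p}$. This is clear for $p=0$. The induction step follows from Lemma 3.3, because $2^{2\gamma}/8+1/18<1$.

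Stages $1,\dots,p+1$ use fewer than $8T_02^p$ queries. If $\bar x^p$ is the last available output, then $K<8T_02^p$, and (9) follows.

Now concatenate the points $v^0,\dots,v^{T-1}$ of all stages. By (6), this sequence is Fejér monotone with respect to $\Gamma$, and its residuals tend to zero. It lies in $C$, so it has a cluster point $v^*\in\Gamma$, and therefore converges to $v^*$. The output $\bar x^p$ is a convex combination of points of stage $p$ and of $\bar x^{p-1}$, with weight at most $1/2$ on the latter. Hence $\bar x^p\to v^*$. □

**Corollary 3.5.** *Assume in addition that*

$$\mu\operatorname{dist}(x,\Gamma)\le\operatorname{dist}(Ax,Q)\quad\text{for all }x\in C, \tag{10}$$

*where $\mu>0$, and that a number $\kappa\ge\max\{1,\|A\|/\mu\}$ is known. Restart Algorithm 3.1 from its last output after every $\lceil8T_0(2\kappa)^{1/\gamma}\rceil$ queries. For $0<\varepsilon\le1/2$, this gives $\operatorname{dist}(x,\Gamma)\le\varepsilon R$ after $O_\theta\big(\kappa^{\pi/(\pi-\theta)}\log(1/\varepsilon)\big)$ queries.*

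*Proof.* By (9) and (10), each run at least halves the distance to $\Gamma$. □

**Corollary 3.6.** *Let $D>1$ and $z\in C$. Let $f$ be convex, with $D^{-1}\|A(x-z)\|\le f(x)\le\|A(x-z)\|$ on $\mathbb R^N$. Given $D$ and $K$ evaluations of $f$ and a subgradient, Algorithm 3.1 finds $\bar x\in C$ with*

$$f(\bar x)=O_D\Big(\|A\|\,\|\bar x^0-z\|\,K^{-\frac12-\frac1\pi\arcsin\frac1D}\Big).$$

*Proof.* Apply Lemma 2.3 and Theorem 3.4 with $\theta=\arccos(1/D)$. □

**Corollary 3.7.** *Let $f(x)=\frac12\langle x,Hx\rangle-\langle b,x\rangle$, where $H$ is symmetric with spectrum in a known interval $[\lambda_1,\lambda_2]\subset(0,\infty)$. Suppose that exact values of $f$ are available, together with vectors $\tilde g(x)$ satisfying*

$$\|\tilde g(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|$$

*for a known $\alpha\in(0,1)$. Then $f-\min f$ can be reduced by a factor $\varepsilon\le1/2$ with*

$$O_\alpha\Big((\lambda_2/\lambda_1)^{\frac{\pi}{2(\pi-\arcsin\alpha)}}\log\frac1\varepsilon\Big)$$

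*evaluations of $f$ and $\tilde g$. The exponent is smaller than $1$ for every $\alpha<1$.*

*Proof.* The preceding results hold for any inner product on $\mathbb R^N$, with $A^T$ read as the adjoint. Use the inner product $\langle u,Hv\rangle$ on the domain and the standard one on the range. Take $A=H$, $Q=\{b\}$ and $C=\mathbb R^N$. Then the adjoint of $A$ is the identity, $e=\nabla f$, and $\operatorname{dist}(x,\Gamma)^2=2(f(x)-\min f)$. Also $\|A\|\le\sqrt{\lambda_2}$, and (10) holds with $\mu=\sqrt{\lambda_1}$.

If $\tilde g(x)=0$, then $x$ is the minimizer. Otherwise $\eta=\tilde g(x)/\|\tilde g(x)\|$ makes an angle at most $\theta=\arcsin\alpha$ with $\nabla f(x)$. So (H2) holds with

$$s(x)=\langle\eta,\nabla f(x)\rangle=\tfrac12\big(f(x+\eta)-f(x-\eta)\big).$$

Each halfspace in the algorithm has the form $\{v:\langle d,\nabla f(v)\rangle\le0\}$ with a known vector $d$. Projection onto it is an exact line search along the ray with direction $-d$, which takes three values of $f$. Now apply Corollary 3.5. □

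**Remark 1.** The proof of (9) uses (H2) only at the queried points. This allows us to treat noisy data. Let $\theta_0<\theta$, and let $\|\cdot\|_\circ$ be a norm with $\cos\theta_0\|y\|\le\|y\|_\circ\le\|y\|$. Let $Q=\{y:\|y-b\|_\circ\le\delta\}$, and let $z$ solve (1). Run the algorithm with $s(x)=\|Ax-b\|_\circ-\delta$ and its subgradients, stopping if $s(x)\le0$. The cuts contain $Az$, and

$$\cos\theta_0\|A(x-z)\|-2\delta\le s(x)\le\|A(x-z)\| .$$

Either (H2) holds for the affine set $\{Az\}$ at every query, or some query has $s(x)\le2\delta/(\cos\theta_0-\cos\theta)$. Thus, within $K$ queries, some query or output satisfies

$$\|Ax-b\|_\circ\le\delta+\max\Big\{\frac{2\delta}{\cos\theta_0-\cos\theta},\ \|A\|\,\|\bar x^0-z\|\Big(\frac{8T_0}K\Big)^\gamma\Big\}.$$

## 4. A modified double projection algorithm and its convergence rate

We now measure depth in an arbitrary norm $|\cdot|$ on $\mathbb R^M$. Its dual norm is $|\cdot|_*$, and its modulus of convexity is

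$$\delta(\tau)=\inf\big\{1-\tfrac12|y+y'|:\ |y|\le1,\ |y'|\le1,\ |y-y'|\ge\tau\big\}.$$

In this section $Q=\{b\}$, and $\|A\|$ is the operator norm from the Euclidean norm to $|\cdot|$. We replace (H2) by the following assumption.

**(H2′)** Assumption (H2) holds with $|\eta(x)|_*\le1$ and $s(x)\ge c\,|Ax-b|$, for some $c\in(0,1]$.

Lemmas 2.2 and 2.3 remain true with the same proofs. The following algorithm needs neither the norm nor $c$.

**Algorithm 4.1**

*Step 0.* Take $v\in C$, an integer $h\ge0$, and a number $\Lambda>0$ with $\Lambda\ge\|A\|\operatorname{dist}(v,\Gamma)$. Set $\tau=\Lambda2^{-h/2}$. Output $\mathcal P(h,C)$, where the procedure $\mathcal P$ updates the common variable $v$ as follows.

*Step 1 (the procedure $\mathcal P(0,D)$).* Replace $v$ by $P_Dv$. While $s(v)>\tau$, replace $v$ by $P_D(P_{G(v)}v)$. Return $v$.

*Step 2 (the procedure $\mathcal P(i,D)$, $i\ge1$).* Compute $u=\mathcal P(i-1,D)$ and query at $u$. Compute $u'=\mathcal P(i-1,D\cap G(u))$. Return $(u+u')/2$.

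Every region $D$ is the intersection of $C$ with at most $h$ halfspaces, and contains $\Gamma$.

**Theorem 4.1.** *Assume (H1) with $Q=\{b\}$, (H2′), and $\delta(c/2)>0$. Put*

$$\lambda=\max\{3/4,\ 1-\delta(c/2)\},\qquad \nu=\log_2(1/\lambda)>0 .$$

*Then Algorithm 4.1 makes at most $3\cdot2^h$ queries, and its output $x\in C$ satisfies*

$$|Ax-b|\le\frac\Lambda c\,(2^h)^{-\frac12-\nu}.$$

*Proof.* Let $z$ be the solution nearest to the initial point. No update increases $\|v-z\|$. Each query in Step 1 with $s(v)>\tau$ decreases $\|v-z\|^2$ by at least $\tau^2/\|A\|^2$, so there are at most $2^h$ such queries. There are $2^h$ other queries in Step 1, and $2^h-1$ in Step 2.

We show by induction that $\mathcal P(i,D)$ returns a point of $D$ with residual at most $\lambda^i\tau/c$. For $i=0$ this follows from $s(v)\le\tau$.

Let $i\ge1$ and $\beta=\lambda^{i-1}\tau/c$, so that $|e(u)|\le\beta$ and $|e(u')|\le\beta$. If $|e(u)|\le\beta/2$, the midpoint has residual at most $3\beta/4$. Otherwise, since $u'\in G(u)$,

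$$|e(u)-e(u')|\ge\langle\eta(u),e(u)-e(u')\rangle\ge s(u)\ge c\beta/2 .$$

The midpoint then has residual at most $(1-\delta(c/2))\beta$. It lies in $D$ by convexity. Taking $i=h$ completes the proof. □

**Remark 2.** For $1<p<\infty$, the modulus of convexity of $\ell_p^M$ has a positive lower bound independent of $M$. Theorem 4.1 therefore gives a dimension-free polynomial gain for every convex function within a fixed factor of $\|A(x-z)\|_p$, where $z\in C$. By Enflo's theorem [5], every superreflexive Banach space has an equivalent uniformly convex norm, so the same holds for the finite-dimensional subspaces of any such space. Some condition on the norm is needed, since the maximum norm gives the classical lower bound $K^{-1/2}$ of [15].

## 5. Lower bounds

A *method* is any deterministic rule that starts from $0$, makes $K$ adaptive queries $x^0,\dots,x^{K-1}$, and returns a point $x^K\in C$. Its memory and computation are unrestricted. Here $R=\operatorname{dist}(0,\Gamma)$.

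Fix $\rho\in(0,1)$. On real polynomials define

$$\langle P,P'\rangle_\omega=\int P\,\overline{P'}\,\omega,\qquad \omega(\zeta)=|1-\rho\zeta|^{-2\theta/\pi}.$$

Let $\Pi_l$ delete all terms of degree greater than $l$. The next lemma is a quantitative case of the Helson–Szegő theorem [9]. We include its proof.

**Lemma 5.1.** *For all $P$ and $l$, we have $c\,\|\Pi_lP\|_\omega\le\|P\|_\omega$.*

*Proof.* Write $P'=\Pi_lP$ and $P''=P-P'$. The function $h(\zeta)=(1-\rho\zeta)^{-2\theta/\pi}$ is analytic near the closed disc. On the circle, $|h|=\omega$ and $|\arg h|\le\theta$. Hence

$$|\omega-ch|^2=\omega^2\big(1-2c\cos(\arg h)+c^2\big)\le t^2\omega^2 .$$

On the circle, $P''\overline{P'}$ is a polynomial in $\zeta$ without constant term. So $\int P''\overline{P'}h=0$, and

$$|\langle P'',P'\rangle_\omega|=\Big|\int P''\overline{P'}(\omega-ch)\Big|\le t\,\|P'\|_\omega\|P''\|_\omega .$$

It follows that

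$$\|P\|_\omega^2\ge\|P'\|_\omega^2-2t\|P'\|_\omega\|P''\|_\omega+\|P''\|_\omega^2\ge c^2\|P'\|_\omega^2. \qquad\square$$

**Theorem 5.2.** *Let $K\ge1$, $N=3K+1$, $M=2K$ and $\rho\in(0,1)$. For every method there are a matrix $A$, a vector $b$, and a norm with $c\|y\|\le\|y\|_\circ\le\|y\|$ for which the following holds. Take $C=\mathbb R^N$ and $Q=\{b\}$, and answer each query with the value and a suitable subgradient of $\|Ax-b\|_\circ$. Then (H1) and (H2) hold, $\|A\|\le2/c$, the error bound (10) holds with $\mu=(1-\rho)^\gamma$, and*

$$\operatorname{dist}(x^K,\Gamma)\ge\rho^KR/\sqrt2. \tag{11}$$

*In particular:*

1. *there is such a problem with*
$$\operatorname{dist}(Ax^K,Q)\ge\frac{c}{12}\,\|A\|\,R\,K^{-(1-\theta/\pi)};$$
2. *for each $\kappa\ge4/c$ there is such a problem with $\|A\|/\mu\le\kappa$ and*
$$\operatorname{dist}(x^K,\Gamma)\ge\frac R{\sqrt2}\exp\Big(-2K\Big(\frac2{c\kappa}\Big)^{\pi/(\pi-\theta)}\Big).$$

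*Proof.* We divide the proof into three steps.

*Step 1. The model problem.* Let $n=2K$. Let $Y$ be the space of real polynomials of degree less than $n$, with the inner product $\langle\cdot,\cdot\rangle_\omega$. We identify $Y$ isometrically with $\mathbb R^M$. For $\xi=(\xi_0,\dots,\xi_{n-1})\in\mathbb R^n$, put $\xi(\zeta)=\sum_j\xi_j\zeta^j$ and define

$$A_0\xi=\Pi_{n-1}\big[(1-\rho\zeta)\xi(\zeta)\big],\qquad b=1,\qquad \|P\|_\circ=c\max_{0\le l<n}\|\Pi_lP\|_\omega .$$

By Lemma 5.1, $c\|P\|_\omega\le\|P\|_\circ\le\|P\|_\omega$ on $Y$. The same lemma gives

$$\|A_0\xi\|_\omega^2\le c^{-2}\int|1-\rho\zeta|^{2\gamma}|\xi(\zeta)|^2\le4c^{-2}\|\xi\|^2 .$$

The entries of $\xi$ are the first $n$ Taylor coefficients of $(A_0\xi)/(1-\rho\zeta)$. Therefore

$$\|\xi\|^2\le\int|A_0\xi|^2\,\omega\,|1-\rho\zeta|^{-2\gamma}\le(1-\rho)^{-2\gamma}\|A_0\xi\|_\omega^2. \tag{12}$$

The solution of $A_0\xi=b$ is $\xi^*=(1,\rho,\dots,\rho^{n-1})$.

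For $P=A_0\xi-b\ne0$, let $l$ be the smallest index attaining the maximum in $\|P\|_\circ$. Choose the subgradient

$$\eta=c\,\frac{\Pi_l^*\Pi_lP}{\|\Pi_lP\|_\omega},$$

where the adjoint is taken in $Y$. For $P=0$ choose $\eta=0$.

Suppose $k<n$ and $\xi_j=0$ for all $j\ge k$. Then $P\neq0$ has degree at most $k$, so $l\le k$. Also $\langle\eta,\zeta^j\rangle_\omega=0$ for $j>l$. Hence

$$\xi_j=0\ \text{ for all } j\ge k\quad\Longrightarrow\quad(A_0^*\eta)_j=0\ \text{ for all } j>k. \tag{13}$$

*Step 2. Hiding the coordinates.* We take $A=A_0U^T$, where $U$ has orthonormal columns $u_0,\dots,u_{n-1}\in\mathbb R^N$ that are chosen during the run.

When $x^k$ is queried, choose $u_k$ orthogonal to $u_0,\dots,u_{k-1}$ and to $x^0,\dots,x^k$. After $x^K$ is returned, choose the remaining columns orthogonal to the earlier ones and to $x^0,\dots,x^K$. This is possible because $N=n+K+1$.

With these choices, $(U^Tx^k)_j=0$ for $j\ge k$. By (13), the value $\|Ax^k-b\|_\circ$ and the subgradient $UA_0^*\eta$ depend only on $x^k$ and $u_0,\dots,u_k$. So they can be returned at query $k$, and they agree with the final matrix $A$. Lemma 2.3 gives (H2).

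*Step 3. The estimates.* We have $\operatorname{dist}(x,\Gamma)=\|U^Tx-\xi^*\|$. So $R=\|\xi^*\|$, and (12) gives (10). Since $(U^Tx^K)_j=0$ for $j\ge K$,

$$\operatorname{dist}(x^K,\Gamma)^2\ge\sum_{j=K}^{2K-1}\rho^{2j}=\frac{\rho^{2K}}{1+\rho^{2K}}R^2,$$

which proves (11).

For part 1, take $\rho=1-1/(2K)$. Then $\rho^K\ge1/2$ and $\mu\ge K^{-\gamma}/2$. Combine (10), (11) and $\|A\|\le2/c$, and note that $8\sqrt2<12$.

For part 2, take $1-\rho=(2/(c\kappa))^{1/\gamma}\le1/2$, and use $\rho\ge e^{-2(1-\rho)}$. □

The function $\|Ax-b\|_\circ$ satisfies (2). Thus Theorem 3.4 and Corollaries 3.5 and 3.6 are all of optimal order. The next result shows that the assumption on $Q$ cannot simply be dropped.

**Proposition 5.3.** *Let $K\ge1$ and $N=M=2K+3$. For every method there is a solvable SFP with $A=I$, a halfspace $C$ and a polyhedron $Q$, such that (H2) holds and*

$$\operatorname{dist}(x^K,Q)\ge\frac{R\sin\theta}{\sqrt{K+1}}.$$

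*Proof.* Write $x=(x',x_N)$ and take $C=\{x:x_N\le0\}$. For $\beta>0$ and orthonormal vectors $u_0,\dots,u_K\in\mathbb R^{N-1}$, let

$$q(x)=t\max_{0\le j\le K}\big(\beta-\langle u_j,x'\rangle\big)-c\,x_N,\qquad Q=\{x:q(x)\le0\}.$$

Then $q$ is $1$-Lipschitz, and $R=\beta\sqrt{K+1}$. Increasing $x_N$ shows that $\max\{q(x),0\}\ge c\operatorname{dist}(x,Q)$. So values and subgradients of $\max\{q,0\}$ satisfy (H2).

For $0\le k\le K$, choose $u_k$ orthogonal to the earlier vectors $u_j$ and to the parts $x'$ of $x^0,\dots,x^k$. Answer query $k$ with the smallest maximizing index, which is at most $k$, or with zero if $q(x^k)\le0$. The output lies in $C$ and its part $x'$ is orthogonal to $u_K$. Hence $\operatorname{dist}(x^K,Q)\ge q(x^K)\ge t\beta$. □

## 6. Some concluding remarks

For an affine target set, halfspaces of relative depth $\cos\theta$ give the optimal rate $K^{-(1-\theta/\pi)}$. The exponent moves continuously from that of exact projections to that of the subgradient method, and it is attained by one extra projection onto $C\cap H_k$ per iteration.

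The lower bounds concern deterministic methods that see only the cuts $\ell_x$. This is the standard black-box model for the functions of Corollary 3.6. A method with separate access to $A$, $A^T$ and halfspaces at arbitrary points of $\mathbb R^M$ can approximate the projection onto an affine $Q$ by repeated relaxed projections, and Theorem 5.2 does not apply to it.

We have not optimized the constants or tested the algorithms numerically. Algorithm 3.1, as stated, stores all vectors of the current stage. The sharp exponent for non-Euclidean norms in Theorem 4.1 remains open, as does the extension of Corollary 3.7 beyond quadratics.

## REFERENCES

[1] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems*, **18** (2002), 441–453.

[2] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numerical Algorithms*, **8** (1994), 221–239.

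[3] Y.-Z. Dang, J. Sun and S. Zhang, Double projection algorithms for solving the split feasibility problems, *Journal of Industrial and Management Optimization*, **15** (2019).

[4] O. Devolder, F. Glineur and Yu. Nesterov, First-order methods of smooth convex optimization with inexact oracle, *Mathematical Programming*, **146** (2014), 37–75.

[5] P. Enflo, Banach spaces which can be given an equivalent uniformly convex norm, *Israel Journal of Mathematics*, **13** (1972), 281–288.

[6] E. Gladin, Dimension-adaptive accuracy certificates for convex optimization, arXiv:2610.11448.

[7] G. H. Golub and Q. Ye, Inexact preconditioned conjugate gradient method with inner-outer iteration, *SIAM Journal on Scientific Computing*, **21** (1999), 1305–1320.

[8] V. I. Gurarii and N. I. Gurarii, Bases in uniformly convex and uniformly smooth Banach spaces, *Izv. Akad. Nauk SSSR Ser. Mat.*, **35** (1971), 210–215.

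[9] H. Helson and G. Szegő, A problem in prediction theory, *Annali di Matematica Pura ed Applicata*, **51** (1960), 107–138.

[10] R. C. James, Super-reflexive spaces with bases, *Pacific Journal of Mathematics*, **41** (1972), 409–419.

[11] A. V. Knyazev and I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, *SIAM Journal on Matrix Analysis and Applications*, **29** (2007), 1267–1280.

[12] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM Journal on Optimization*, **26** (2016), 57–95.

[13] Z. Lin and Z. Zhang, Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization, arXiv:2601.14680.

[14] G. López, V. Martín-Márquez, F. Wang and H.-K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Problems*, **28** (2012), 085004.

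[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] B. T. Polyak, Minimization of unsmooth functionals, *USSR Computational Mathematics and Mathematical Physics*, **9** (1969), 14–29.

[17] B. Qu and N. Xiu, A note on the CQ algorithm for the split feasibility problem, *Inverse Problems*, **21** (2005), 1655–1665.

[18] A. Vasin, A. Gasnikov, P. Dvurechensky and V. Spokoiny, Accelerated gradient methods with absolute and relative noise in the gradient, *Optimization Methods and Software*, **38** (2023).

[19] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, *Inverse Problems*, **20** (2004), 1261–1266.

[20] Z. Zhang and S. Sra, Linearly convergent algorithms for nonsmooth problems with unknown smooth regions, arXiv:2507.19465.
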